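\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}
\def\SS{\mathbb S}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\EE{\mathbb E}
\def\HH{\mathbb H}
\def\E{\mathfrak E}
\def\C{\mathcal C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[Singular sets of intermediate dimension]{Shallow networks with singular sets of intermediate dimension: optimal exponents and the price of tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mhaskar and Mao estimate the error of approximation by $G$-networks when $G(x,\circ)$ is smooth away from an $s$-dimensional subset of a $q$-dimensional space. In their applications this subset is a point or a hypersurface. We treat every $s$ for the model kernel, the $\gamma$-th power of the distance from $y\in\SS^q$ to a subspace of dimension $s+1$. We find the worst case uniform error with $N$ neurons, for all $N$, $q$ and $s$, up to powers of $q$ and $\log N$. For arbitrary measures and $s\ge2\gamma$ it is $N^{-1/2-(2\gamma+1)/(2s+2)}$, with an exponent that does not involve $q$. For measures of bounded density the exponent in a fixed dimension is $1+(2\gamma-s)/(2q)$, but it may require exponentially large constants. If $s/q\to\sigma>0$, the best exponent available with polynomial constants tends to $\min(3/4,1-\sigma/2)$.
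\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A standard way to escape the curse of dimensionality is to assume that the target function is a mixture
\[
f_\tau(x)=\int_\YY G(x,y)\,d\tau(y),\qquad x\in\XX,
\]
and to approximate it by a \emph{$G$-network} $\sum_{i=1}^Na_iG(x,y_i)$. One then looks for error bounds of the form $CN^{-\kappa}|\tau|_{TV}$. Such a bound is called \emph{tractable} when $\kappa$ stays away from $0$ and $C$ grows at most polynomially with the dimensions.

Mhaskar and Mao \cite{MM}, continuing \cite{Mh}, prove bounds of this form for kernels with the following structure. The space $\YY$ has dimension $q$. The function $G(x,\circ)$ has smoothness $\gamma$ everywhere, and a higher smoothness $R$ away from a singular set $\mathcal E_x$ of dimension $s$. The measure satisfies a \emph{tube condition}: the $\epsilon$-neighborhood of $\mathcal E_x$ has mass $O(\epsilon^{q-s})$. For a singularity of the type $\dist(\circ,\mathcal E_x)^\gamma$, the exponent in \cite[Theorem 4.1]{MM} increases, as $R\to\infty$, to
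\begin{equation}\label{eq:kappa0}
\kappa_0=1+\frac{2\gamma-s}{2q}.
\end{equation}
For ReLU networks, where $s=q-1$, they observe that tractability costs nothing in the rate \cite[Remark 5.3]{MM}.

All the singular sets in their examples are points or hypersurfaces, but \eqref{eq:kappa0} is most interesting in between. For $s=q/4$ it suggests the exponent $7/8$ in every dimension, far above the Monte Carlo exponent $1/2$. However, \cite[Theorem 4.1]{MM} applies only when $N\ge(q-s)^q$, and only under the tube condition. This leads to our question. \emph{How much of the gain from a singular set of high codimension survives if the bound must be tractable for all $N$, and how much survives if the measure is arbitrary?}

We answer both parts when the singular sets are the great $s$-spheres of $\SS^q$. The following statements hold up to powers of $q$ and $\log N$.
\begin{itemize}
\item For arbitrary measures, the exponent is $\kappa_0$ if $s\le2\gamma$, and $\frac12+\frac{2\gamma+1}{2(s+1)}$ if $s\ge2\gamma$. The bound is always tractable. Thus the tube condition can be dropped without loss exactly when $s\le2\gamma$ or $s=q-1$.
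\item For measures of bounded density, the error is given by an explicit product. The exponent $\kappa_0$ is optimal in each fixed dimension, and is tractable when $s\ge q/2$. If $s/q$ tends to a limit in $(0,1/2)$, the best tractable exponent tends to $3/4$, whatever that limit is.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} fixes the notation. The main theorems are in Section~\ref{sec:main}, and three consequences are in Section~\ref{sec:examples}. Section~\ref{sec:prelim} collects the tools, and Sections~\ref{sec:proofs} and \ref{sec:exproofs} contain the proofs.

\section{Related Works}\label{sec:related}

The two extreme values of $s$ are well studied. For $s=q-1$ our kernel is $|\xi\cdot y|^\gamma$, where $\xi$ is a unit normal. When $\gamma=1$ this is the approximation of zonoids by zonotopes. In a fixed dimension the order is $N^{-1/2-3/(2q)}$, by the work of Bourgain, Lindenstrauss and Milman \cite{BLM}, Matou\v sek \cite{Ma} and Siegel \cite{Si}. Reis and Rothvoss \cite{RR} obtain a number of terms linear in the dimension at fixed accuracy. Li, Lin and Woodruff \cite{LLW} treat other powers in a fixed dimension, up to logarithms. For point singularities, Phillips and Tai \cite{PT} obtain the error $O(\sqrt{q\log N}/N)$ for a large class of positive definite kernels. Afshani and Schwiegelshohn \cite{AS} obtain the exponent $1+1/q$ for the Euclidean distance in a fixed dimension. Several of these results control the logarithms or the power of $q$ more precisely than we do. Our contribution concerns $0<s<q-1$.

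In that range, the closest results are \cite{Mh,MM}. They give exponents below $\kappa_0$ under the tube condition. If only the global smoothness is used, they give $1/2+\gamma/q$. The same kernel occurs in the theory of coresets for subspace approximation; see Sohler and Woodruff \cite{SW} and Woodruff and Yasuda \cite{WY}. Those coresets have relative error $\epsilon$ and size independent of the ambient dimension, but the bounds on their size grow at least like $\epsilon^{-2}$. For arbitrary measures and fixed $s>2\gamma$, we know of no earlier exponent that stays above $1/2$ as $q\to\infty$.

Several of our tools are borrowed. The repeated removal of light atoms by partial coloring follows \cite{Ma,Si}. Factorization through Hilbert space is used for discrepancy in \cite{MNT}, and for kernels in \cite{PT}. The leave-one-out count in Lemma~\ref{lem:fine} is in the spirit of the sampling lemma of G\"artner and Welzl \cite{GW}. The probabilistic construction of approximating polynomials follows \cite{SV}. The lower bounds combine spherical harmonics, as in \cite{BLM}, with a count of networks, as in \cite{Mak,SX}. The main new step is Lemma~\ref{lem:fine}, which shows that the complexity of thin tubes about $s$-spheres, with respect to any measure, is governed by $s$ rather than $q$.

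\section{Set up}\label{sec:setup}

\subsection{Constants}
We fix $\gamma>0$, not an even integer. (For even integers the kernel below is a polynomial.) The integers $q>s\ge0$ and $N\ge3$ are arbitrary, and $k=s+1$. The symbols $C,C_0,C_1,\dots$ denote positive constants depending \textbf{only on $\gamma$}. We write
\[
A\lesssim B\quad\text{if}\quad A\le C(q\log N)^CB,
\]
and $A\approx B$ if $A\lesssim B\lesssim A$. We write $A\asymp B$ if both $A/B$ and $B/A$ are at most $Cq^C$.

\subsection{Kernels}
Let $\SS^q$ be the unit sphere of $\RR^{q+1}$, and $\XX$ the set of $k$-dimensional subspaces of $\RR^{q+1}$. We denote the orthogonal projection onto $x$ by $P_x$, and put
\begin{equation}\label{eq:kernel}
t(x,y)=\dist(y,x)^2=1-|P_xy|^2,\qquad G(x,y)=t(x,y)^{\gamma/2},\qquad x\in\XX,\ y\in\SS^q.
\end{equation}
The singular set $\mathcal E_x=x\cap\SS^q$ is a great $s$-sphere. We have $0\le G\le1$ and
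\begin{equation}\label{eq:holder}
|G(x,y)-G(x',y')|\le C\big(\|P_x-P_{x'}\|+|y-y'|\big)^{\min(1,\gamma)}.
\end{equation}
The projections lie in the unit ball of a normed space of dimension $(q+1)^2$. Hence there is a finite set $\C\subset\XX$ with
\begin{equation}\label{eq:net}
\log|\C|\lesssim1,\qquad \max_{x\in\XX}\min_{x'\in\C}\|G(x,\circ)-G(x',\circ)\|_\infty\le N^{-2-\gamma}.
\end{equation}

\subsection{Measures}
Let $\mu^*$ be the uniform probability measure on $\SS^q$.

\begin{definition}
For a signed measure $\tau$ on $\SS^q$, let
\[
\sigma_N(\tau)=\inf\Big\{\Big\|f_\tau-\sum_{i=1}^Na_iG(\circ,y_i)\Big\|_\XX:\ y_i\in\SS^q,\ \sum_{i=1}^N|a_i|\le|\tau|_{TV}\Big\},
\]
where $\|\cdot\|_\XX$ is the supremum norm. Let $\E_N$ be the supremum of $\sigma_N(\tau)$ over all $\tau$ with $|\tau|_{TV}=1$. Let $\E_N(\Xi)$ be the supremum over those which also satisfy $|\tau|\le\Xi\mu^*$.
\end{definition}

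The constraint on the coefficients is the one in \cite[Theorem 4.1]{MM}. The bound on the density is equivalent to the condition on balls in \cite[Theorem 5.1]{MM}, and it implies the tube condition.

\section{Main Results}\label{sec:main}

We begin with arbitrary measures.

\begin{theorem}\label{thm:all}
We have $\E_N\approx N^{-\kappa}$, where
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}\displaystyle 1+\frac{2\gamma-s}{2q},& s\le2\gamma,\\[2ex]
\displaystyle\frac12+\frac{2\gamma+1}{2(s+1)},& s\ge2\gamma.\end{cases}
\end{equation}
In the upper bound, the centers can be taken in the support of $\tau$, and the coefficients can be taken nonnegative if $\tau\ge0$.
\end{theorem}

For $s\ge2\gamma$, therefore, no measure on $\SS^q$ is substantially harder than the measures on a great $(s+1)$-sphere, in which the singular sets become hypersurfaces.

For bounded densities, we need the numbers
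\begin{equation}\label{eq:DU}
D_j=\binom{2j+q}{q},\qquad U_j=\prod_{i=1}^j\frac{s+2i-1}{q-s+2i-1},\qquad j\ge0.
\end{equation}

\begin{theorem}\label{thm:density}
Define $J$ by $D_J\le N<D_{J+1}$, and let
\begin{equation}\label{eq:W}
W_N=N^{-3/4-\gamma/q}\,U_J^{1/2}.
\end{equation}
Then $W_N\lesssim\E_N(\Xi)\lesssim\sqrt\Xi\,W_N$ for every $\Xi\ge2$.
\end{theorem}

Since this holds for all $N$, $q$ and $s$ at once, it determines the best tractable exponent. Let
\begin{equation}\label{eq:kappastar}
\kappa^*=\begin{cases}\kappa_0,& s\ge q/2,\\[1ex]
\displaystyle\frac34+\frac\gamma q+\frac{\log(q-s+1)-\log(s+1)}{4\log(q+1)},& s\le q/2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:price}
Let $\Xi\ge2$.
\begin{itemize}
\item[(a)] For fixed $q$, $s$ and $\Xi$, we have $\E_N(\Xi)=N^{-\kappa_0+o(1)}$ as $N\to\infty$.
\item[(b)] For all $N$, $q$ and $s$, we have $\E_N(\Xi)\lesssim\sqrt\Xi\,N^{-\kappa^*}$.
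\item[(c)] Given $\epsilon,A>0$, there is $q_0$ with the following property. For every $q\ge q_0$ and every $s<q$, some $N$ satisfies $\E_N(\Xi)>(q\log N)^AN^{-\kappa^*-\epsilon}$.
\end{itemize}
\end{theorem}

\begin{remark}
We do not determine the best powers of $q$ and $\log N$. The lower bounds are attained by probability measures, and they allow the centers to lie anywhere on $\SS^q$. Their proof does use a bound on $\sum|a_i|$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Singular sets of growing dimension}
The following limits as $q\to\infty$ are read off from \eqref{eq:kappa0} and \eqref{eq:kappastar}.
\[
\begin{array}{l|c|c}
\text{dimension of the singular set}&\lim\kappa_0&\lim\kappa^*\\ \hline
s+1=q^{b+o(1)},\quad 0\le b<1&1&1-b/4\\
s/q\to\sigma\in(0,1/2]&1-\sigma/2&3/4\\
s/q\to\sigma\in[1/2,1]&1-\sigma/2&1-\sigma/2
\end{array}
\]
In the middle range, insisting on $\kappa_0$ brings back the curse of dimensionality.

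\begin{theorem}\label{thm:exp}
Let $0<\sigma<1/2$, $s=\lfloor\sigma q\rfloor$ and $N=\binom{3q}q$. There is $c_\sigma>0$ such that $\E_N(2)\ge e^{c_\sigma q}N^{-\kappa_0}$ for all large $q$.
\end{theorem}

\subsection{Fitting a subspace to data}
For the cost of fitting a $k$-dimensional subspace, we obtain coresets with additive error. The power of $1/\epsilon$ in their size is less than $2$ and does not depend on the ambient dimension.

\begin{theorem}\label{thm:coreset}
Let $2\gamma+1\le k<d$, $0<\epsilon<1/2$ and $w_1,\dots,w_n\in\RR^d$. There are weights $b_i\ge0$, of which at most
\[
\big(d\log(2/\epsilon)\big)^C\,\epsilon^{-2k/(k+2\gamma+1)}
\]
are nonzero, such that every $k$-dimensional subspace $x$ satisfies
\[
\Big|\sum_i\dist(w_i,x)^\gamma-\sum_ib_i\dist(w_i,x)^\gamma\Big|\le\epsilon\sum_i|w_i|^\gamma.
\]
\end{theorem}

\subsection{Laplace networks}
\begin{theorem}\label{thm:laplace}
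The upper bound of Theorem~\ref{thm:all}, with $\gamma=1$, also holds for the kernel $\exp(-\dist(y,x))$.
\end{theorem}

\section{Preliminaries for the Proofs}\label{sec:prelim}

Section~\ref{sub:atoms} reduces the upper bounds to the $L^2$ approximation of the functions $G(x,\circ)$ from a single linear space. Section~\ref{sub:factor} gives the tools for finding this space when the measure is arbitrary. For bounded densities it is a space of polynomials, studied in Section~\ref{sub:harm}.

\subsection{Removing atoms}\label{sub:atoms}
We use the partial coloring theorem of Lovett and Meka \cite{LM}, with its accuracy parameter sent to zero by compactness.

\begin{theorem}\label{thm:LM}
Let $v_1,\dots,v_K\in\RR^n$, and let $c_1,\dots,c_K\ge0$ satisfy $\sum_l\exp(-c_l^2/16)\le n/16$. There is $\chi\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|\chi\cdot v_l|\le c_l|v_l|$ for all $l$.
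\end{theorem}

\begin{lemma}\label{lem:step}
Let $\omega$ be a probability measure supported on $n$ points. Let $V$ be a space of functions with $32(\dim V+2)\le n$, and $\mathcal F$ a family of at most $K$ functions. There is a probability measure $\omega'$, supported on at most $7n/8$ of these points, which agrees with $\omega$ on $V$ and satisfies
\[
\Big|\int g\,d(\omega-\omega')\Big|\le\Big(\frac{32\log K}n\Big)^{1/2}\|g\|_{L^2(\omega)},\qquad g\in\mathcal F.
\]
\end{lemma}

\begin{proof}
At least $n/2$ of the points $y_i$ have mass $\omega_i\le2/n$. On these coordinates, apply Theorem~\ref{thm:LM} to the vectors $(\omega_ig(y_i))_i$. Use the threshold $0$ for $g=1$ and for a basis of $V$, and the threshold $4\sqrt{\log K}$ for $g\in\mathcal F$. The sum in the hypothesis is at most $\dim V+2\le n/32$, and each vector has length at most $\sqrt{2/n}\,\|g\|_{L^2(\omega)}$. Changing the sign of $\chi$ if necessary, we may assume that at least $n/8$ coordinates equal $-1$. Replace $\omega_i$ by $(1+\chi_i)\omega_i$ on the selected coordinates.
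\end{proof}

\subsection{Factorization and Gaussians}\label{sub:factor}
Let $\omega$ be a probability measure with finite support $T\subset\SS^q$. For a matrix $H:\C\times T\to\RR$, let $|H|_\star$ be the minimum of $\max_x\|u_x\|\max_y\|v_y\|$ over all representations $H(x,y)=\langle u_x,v_y\rangle$ in a Hilbert space. This is the usual factorization norm. It does not increase when the columns are multiplied by numbers in $[-1,1]$. Tensor products show that it is submultiplicative for entrywise products. Direct sums show that if the rows are divided into at most $K$ groups, forming the submatrices $H_1,H_2,\dots$, then
\begin{equation}\label{eq:groups}
|H|_\star\le\sqrt K\max_l|H_l|_\star.
\end{equation}
For an integer $m\ge1$ we define a second norm,
\[
\|H\|_{(m)}=\min_{H=H'+H''}\Big(m^{-1/2}|H'|_\star+\max_{x\in\C}\|H''(x,\circ)\|_{L^2(\omega)}\Big).
\]

\begin{lemma}\label{lem:width}
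There is a space $V\subset L^2(\omega)$ with $\dim V\le m$ and $\dist(H(x,\circ),V)\le\|H\|_{(m)}$ for all $x\in\C$.
\end{lemma}

\begin{proof}
Take an optimal decomposition, with $H'(x,y)=\langle u_x,v_y\rangle$, $\|v_y\|\le1$ and $\|u_x\|\le|H'|_\star$. The operator $\int v_y\otimes v_y\,d\omega(y)$ has trace at most $1$. So its norm is at most $1/m$ on the orthogonal complement of the span $E$ of its first $m$ eigenvectors. Take $V=\{y\mapsto\langle u,v_y\rangle:u\in E\}$.
\end{proof}

Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|z-z'|^2/2}$ on $\RR^{q+1}$. Point evaluations have norm $1$ on $\mathcal H$. Hence, for any functions $h_x\in\mathcal H$ and any map $z:T\to\RR^{q+1}$,
\begin{equation}\label{eq:rkhs}
\big|\big(h_x(z(y))\big)_{x,y}\big|_\star\le\max_x\|h_x\|_{\mathcal H}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $A$ be a symmetric matrix whose null space $F$ has dimension $k$. Suppose that its other eigenvalues are $1+\epsilon_i$, with $\epsilon_i\ge0$ and $\sum\epsilon_i\le1/2$. Let $\xi$ be a standard Gaussian vector in $F$, and let $\Omega\subset F$ have finite $k$-dimensional volume $|\Omega|$. Then
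\[
h_{A,\Omega}(z)=e^{-z\cdot Az/2}\,\prob(P_Fz+\xi\in\Omega)
\]
satisfies $\|h_{A,\Omega}\|_{\mathcal H}^2\le|\Omega|$.
\end{lemma}

\begin{proof}
In an eigenbasis of $A$, both the kernel and the function are tensor products, so the norm is a product. In one variable, the squared norm is $(2\pi)^{-3/2}\int|\hat h(u)|^2e^{u^2/2}du$. For $h(z)=e^{-(1+\epsilon)z^2/2}$ this equals $(1-\epsilon^2)^{-1/2}$. The product of these factors is at most $(1-\sum\epsilon_i^2)^{-1/2}\le2/\sqrt3$. The factor belonging to $F$ is $(2\pi)^{-k/2}\int_\Omega e^{-|\circ-p|^2/2}dp$. Its squared norm is
\[
(2\pi)^{-k}\int_\Omega\int_\Omega e^{-|p-p'|^2/2}dp\,dp'\le(2\pi)^{-k/2}|\Omega|.\qedhere
\]
\end{proof}

\subsection{Spherical harmonics}\label{sub:harm}
Let $\Pi_j$ be the space of even polynomials of degree at most $2j$ on $\SS^q$. It has dimension $D_j$. It is the orthogonal sum of the spaces $\HH_{2i}$, $0\le i\le j$, of spherical harmonics of degree $2i$. Let $\hat G_j$ be the $L^2(\mu^*)$ norm of the component of $G(x,\circ)$ in $\HH_{2j}$, which does not depend on $x$. We put
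\[
Z_j=\prod_{i=1}^j\frac{q+2i-1}{2i-1}.
\]

\begin{lemma}\label{lem:products}
The following hold for $j\ge0$.
\begin{itemize}
\item[(a)] $D_{j+1}\asymp D_j\asymp Z_j^2$, $\ D_j^{1/q}\asymp j+1$, and $\dim\HH_{2j}\asymp Z_j^2/(j+1)$.
\item[(b)] The sequence $U_j/Z_j$ is nonincreasing, and $U_jZ_j$ is nondecreasing. If $1/K\le D_j/N\le K$, then $W_N$ and $(j+1)^{-\gamma}U_j^{1/2}Z_j^{-3/2}$ agree up to a factor $C(qK)^C$.
\item[(c)] If $s\ge2\gamma$ and $0\le i\le j$, then $(i+1)^{-2\gamma}U_iZ_i\le Cq^C(j+1)^{-2\gamma}U_jZ_j$.
\item[(d)] If $s\le2\gamma$ or $s=q-1$, then $W_N\asymp N^{-\kappa_0}$.
\item[(e)] $\hat G_j^2\asymp(j+1)^{-2\gamma-1}U_j/Z_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $D_j=\prod_{u=1}^{2j}(1+q/u)$. The factors decrease, and those with odd $u$ make up $Z_j$. So $D_j\le Z_j^2\le(q+1)D_j$ and $D_j\le D_{j+1}\le(q+1)^2D_j$. The identity $D_j=\prod_{i=1}^q(1+2j/i)$ gives $1+2j/q\le D_j^{1/q}\le1+2j$. For $j\ge1$, the ratio $\dim\HH_{2j}/D_j=1-D_{j-1}/D_j$ lies between $1/(2j+1)$ and $q/j$.

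(b) Each factor $(s+u)/(q-s+u)$ lies between $(1+q/u)^{-1}$ and $1+q/u$. This gives the monotonicity, and shows that $U_j/U_J$ lies between $Z_j/Z_J$ and its reciprocal. The last assertion now follows from (a), since $Z_J^2\asymp N$.

For the remaining parts, let $\alpha=(q-s)/2$, $\beta=(s+1)/2$ and $\zeta=\alpha+\beta$. In terms of rising factorials, $U_j=(\beta)_j/(\alpha+\frac12)_j$ and $Z_j=(\zeta)_j/(\frac12)_j$. Taking logarithms shows that
\begin{equation}\label{eq:poch}
\frac{(a+b)_j}{(a)_j}=\prod_{i=0}^{j-1}\Big(1+\frac b{a+i}\Big)\asymp(j+1)^b,\qquad \tfrac12\le a\le q+1,\quad0\le b\le\gamma+1.
\end{equation}

(c) The factor of $U_jZ_j$ belonging to $u$ is $(1+\frac su)(1+\frac s{q-s+u})\ge(1+\frac{2\gamma}{q+u})^2$. Hence $U_jZ_j\,(\zeta)_j^2/(\zeta+\gamma)_j^2$ is nondecreasing, and \eqref{eq:poch} applies.

(d) If $s\le2\gamma$, then $U_jZ_j\asymp(j+1)^s$ by \eqref{eq:poch}, because $\beta-\frac12=\zeta-\alpha-\frac12=s/2$. If $s=q-1$, then $U_j/Z_j\asymp(j+1)^{-1}$ in the same way. Take $j=J$ and use (a).

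(e) Let $\nu=\gamma/2$. Under $\mu^*$, the variable $t=t(x,\circ)$ has density proportional to $w(t)=t^{\alpha-1}(1-t)^{\beta-1}$. Since $\EE t\ge1/(q+1)$, we have $\hat G_0=\EE t^\nu\asymp1$. Now let $j\ge1$. The projection of $G(x,\circ)$ onto $\Pi_j$ is invariant under the orthogonal maps preserving $x$, so it is a polynomial of degree at most $j$ in $t$. Therefore $\hat G_j^2=(\EE t^\nu F_j)^2/\EE F_j^2$, where
\[
F_j(t)=\frac1{(\alpha)_jw(t)}\frac{d^j}{dt^j}\big[t^j(1-t)^jw(t)\big]
\]
is the Jacobi polynomial. Integration by parts, and the classical formula for the norm, give
\[
\EE t^\nu F_j=\frac{(-\nu)_j(\beta)_j}{(\alpha)_j(\zeta+\nu)_j}\,\EE t^\nu,\qquad
\EE F_j^2=\frac{j!\,(\beta)_j}{(\alpha)_j(\zeta)_j}\cdot\frac{\zeta+j-1}{\zeta+2j-1}.
\]
It follows that
\[
\hat G_j^2\asymp\Big(\frac{(-\nu)_j}{j!}\cdot\frac{(\zeta)_j}{(\zeta+\nu)_j}\Big)^2\cdot\frac{j!}{(\frac12)_j}\cdot\frac{(\alpha+\frac12)_j}{(\alpha)_j}\cdot\frac{U_j}{Z_j}.
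\]
Since $\nu$ is not an integer, $|(-\nu)_j|/j!\asymp j^{-\nu-1}$. Together with \eqref{eq:poch}, this proves (e).
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

By Lemma~\ref{lem:products}, $U_J\ge1/Z_J\gtrsim N^{-1/2}$. Hence both $W_N$ and $N^{-\kappa}$ are $\gtrsim N^{-1-\gamma}$. For the upper bounds we may therefore assume that $N\ge1000$, and by \eqref{eq:net} it suffices to estimate the error on $\C$. We put
\[
m=\lfloor N/200\rfloor,\qquad L=C_0\,q\log N,
\]
where $C_0\ge8$ is so large that $e^{-L}$ and $e^{-\gamma L}$ are at most $N^{-2-\gamma}$. Then $L\ge\max(8,k)$, and a standard Gaussian vector $\xi$ in $\RR^k$ satisfies
\begin{equation}\label{eq:tail}
\prob(|\xi|>L)\le2^{k/2}e^{-L^2/4}\le e^{-L}.
\end{equation}

\subsection{Gaussian tubes}
Let $\omega$ be any probability measure with finite support $T\subset\SS^q$. We will write $G$ as a superposition of the kernels
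\[
g_\lambda(x,y)=\exp(-\lambda^2t(x,y)/2),\qquad\lambda\ge1.
\]
We estimate these in two ways. The first is effective for wide tubes.

\begin{lemma}\label{lem:coarse}
For $\lambda\ge1$, we have $\|g_\lambda\|_{(m)}\le L^{Ck}\lambda^{s/2}m^{-1/2}+e^{-L}$.
\end{lemma}

\begin{proof}
Given $x$, let $A=P_{x^\perp}$ and $\Omega=\{p\in x:\,||p|-\lambda|\le2L\}$. Put $H(x,y)=h_{A,\Omega}(\lambda y)$. The areas of unit spheres are bounded by an absolute constant, so $|\Omega|\le CL(3L\lambda)^s$. By Lemma~\ref{lem:gauss} and \eqref{eq:rkhs}, $|H|_\star\le L^{Ck}\lambda^{s/2}$.

If $\lambda\dist(y,x)\le L$, then $\lambda-L\le|P_x\lambda y|\le\lambda$, and \eqref{eq:tail} gives $|g_\lambda-H|\le e^{-L}$. Otherwise $0\le H\le g_\lambda\le e^{-L}$.
\end{proof}

The second estimate does not deteriorate as the tubes become thin. The idea is to sample $M$ points, and to use $s$ of them to contract all but one of the long directions of a tube. There are only about $M^s$ choices for these points. The last direction is then removed by radial interpolation, at a cost polynomial in $L$.

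\begin{lemma}\label{lem:fine}
For $1\le\lambda\le e^L$ and every integer $M\ge1$,
\[
\|g_\lambda\|_{(m)}\le L^{Ck}M^{s/2}m^{-1/2}+L^C\big(M^{-1/2}+e^{-L}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Sampling.}
Given a finite list of vectors in $x$, consider the sublists that are bases of its span, and choose one of largest volume. We call it a \emph{maximal basis}. It has at most $k$ members. By Cramer's rule, every vector of the list is a combination of them with coefficients in $[-1,1]$.

Let $T_x=\{y\in T:\lambda\dist(y,x)\le L\}$. We say that $y\in T_x$ is \emph{captured} by $y_1,\dots,y_M$ if
\[
P_xy=\sum_{i:\,y_i\in T_x}c_iP_xy_i\qquad\text{with}\quad\sum|c_i|\le k.
\]
Among any $M+1$ points, at most $k$ lie in $T_x$ without being captured by the other $M$. To see this, take a maximal basis of the projections of those that lie in $T_x$. Now draw $y_1,\dots,y_M$ independently from $\omega$. By symmetry, for each $x$,
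\begin{equation}\label{eq:loo}
\EE\,\omega(\{y\in T_x:y\text{ is not captured}\})\le\frac k{M+1}.
\end{equation}

\emph{Step 2. Contracting $s$ directions.}
Fix the sample and $x\in\C$. Let $I$ be the index set of a maximal basis of $(P_xy_i)_{y_i\in T_x}$. Every captured $y$ satisfies
\begin{equation}\label{eq:captured}
P_xy=\sum_{i\in I}c_iP_xy_i,\qquad|c_i|\le k.
\end{equation}
Remove one index $i_0$ from $I$, if $I$ is not empty, and call the remaining set $S=S_x$. Then $|S|\le s$. Put
\[
B=\Big(\mathrm{Id}+\frac{\lambda^2}{2kL^2}\sum_{i\in S}y_iy_i^{\mathsf T}\Big)^{1/2},\qquad z=z(y)=\lambda B^{-1}y,\qquad A=BP_{x^\perp}B.
\]
Then $g_\lambda(x,y)=e^{-z\cdot Az/2}$, and the map $y\mapsto z$ depends on $x$ only through $S$.

The null space of $A$ is $F=B^{-1}x$. Its other eigenvalues are those of $P_{x^\perp}B^2P_{x^\perp}$ on $x^\perp$. They have the form $1+\epsilon_l$, with $\epsilon_l\ge0$ and
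\[
\sum_l\epsilon_l=\frac{\lambda^2}{2kL^2}\sum_{i\in S}\dist(y_i,x)^2\le\frac12.
\]
So Lemma~\ref{lem:gauss} applies to $A$.

Let $\ell_x\subset F$ be the line spanned by $B^{-1}P_xy_{i_0}$, or any line through $0$ in $F$ if $I$ is empty. We have $\|B^{-1}\|\le1$. For $i\in S$ we have $|\lambda B^{-1}y_i|\le\sqrt{2k}\,L$, and hence $|\lambda B^{-1}P_xy_i|\le\sqrt{2k}\,L+L$. Writing $y=P_xy+P_{x^\perp}y$ and using \eqref{eq:captured}, we find that every captured $y$ satisfies
\begin{equation}\label{eq:line}
\dist(z,\ell_x)\le k^2(\sqrt{2k}\,L+L)+L\le L^4.
\end{equation}

\emph{Step 3. Removing the radial direction.}
Since $\|B\|^2\le2\lambda^2$, we have $1/2\le|z|^2\le e^{2L}$. Write $\hat z=z/|z|$ and $|z|^2=2^lv$, with $1\le v<2$ and an integer $-1\le l\le3L$. Then $g_\lambda(x,y)=e^{-vu}$, where $u=2^{l-1}\hat z\cdot A\hat z\ge0$.

Interpolate $v\mapsto e^{-vu}$ at the $n=\lceil L\rceil$ Chebyshev nodes $v_i$ of $[1,2]$. The error is at most $2\cdot4^{-n}u^ne^{-u}/n!\le e^{-L}$, and the fundamental polynomials are bounded by $2$ on $[1,2]$. Let $\mathcal R$ be the set of all the numbers $(2^lv_i)^{1/2}$, so that $|\mathcal R|\le4L^2$. We obtain
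\begin{equation}\label{eq:interp}
\Big|g_\lambda(x,y)-\sum_{r\in\mathcal R}b_r(y)\,e^{-r^2\hat z\cdot A\hat z/2}\Big|\le e^{-L}.
\end{equation}
Here $|b_r|\le2$, and $b_r(y)=0$ unless $1/2\le r^2/|z|^2\le2$. The functions $b_r$ depend on $x$ only through $S$.

Let $\Omega_r\subset F$ be the union of the two balls of radius $3L^4$ whose centers are the points of $\ell_x$ of norm $r$. Define
\[
H(x,y)=\sum_{r\in\mathcal R}b_r(y)\,h_{A,\Omega_r}(r\hat z).
\]
Group the rows $x$ according to $S_x$. There are at most $(M+1)^s$ groups, and $|\Omega_r|\le2(6L^4)^k$. So Lemma~\ref{lem:gauss}, \eqref{eq:rkhs} and \eqref{eq:groups} give
\begin{equation}\label{eq:Hstar}
|H|_\star\le(M+1)^{s/2}\cdot8L^2\cdot\big(2(6L^4)^k\big)^{1/2}\le L^{Ck}M^{s/2}.
\end{equation}

\emph{Step 4. The error.}
Let $b_r(y)\ne0$. We compare $h_{A,\Omega_r}(r\hat z)$ with the corresponding exponential in \eqref{eq:interp}.

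If $y\notin T_x$, then $r^2\hat z\cdot A\hat z\ge z\cdot Az/2>L^2/2$, so both numbers lie in $[0,e^{-L}]$. If $y$ is captured, then by \eqref{eq:line} the point $r\hat z$ is within $\sqrt2L^4$ of $\ell_x$. It has norm $r$, so it is within $2L^4$ of one of the two centers, and the same is true of $P_F(r\hat z)$. By \eqref{eq:tail}, the two numbers differ by at most $e^{-L}$. In both cases $|g_\lambda-H|\le9L^2e^{-L}$. For the remaining $y$ we use $|g_\lambda-H|\le9L^2$.

Finally, let $\bar H$ be the expectation of $H$ over the sample. By convexity, $\bar H$ satisfies \eqref{eq:Hstar}. By \eqref{eq:loo}, every $x\in\C$ satisfies
\[
\|g_\lambda(x,\circ)-\bar H(x,\circ)\|_{L^2(\omega)}\le9L^2\big(\sqrt{k/M}+e^{-L}\big).\qedhere
\]
\end{proof}

\subsection{Linear approximation with respect to an arbitrary measure}

\begin{proposition}\label{prop:width}
For every finitely supported probability measure $\omega$ on $\SS^q$, there is a space $V\subset L^2(\omega)$ with $\dim V\le2m$ and $\dist(G(x,\circ),V)\lesssim N^{1/2-\kappa}$ for all $x\in\C$.
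\end{proposition}

\begin{proof}
The series for the incomplete gamma function gives
\[
\int_1^\infty e^{-\lambda^2t/2}\lambda^{-\gamma-1}d\lambda=2^{-\gamma/2-1}\Gamma(-\gamma/2)\,t^{\gamma/2}-\sum_{i\ge0}\frac{(-t/2)^i}{i!\,(2i-\gamma)}.
\]
Therefore
\begin{equation}\label{eq:mixture}
G=\phi(t)+\int_1^\infty g_\lambda\,\psi(\lambda)\,d\lambda,\qquad\phi(t)=\sum_{i\ge0}\phi_it^i,\quad|\phi_i|\le\frac C{i!},\quad|\psi(\lambda)|\le C\lambda^{-\gamma-1}.
\end{equation}
Since $t=1-\langle P_x,yy^{\mathsf T}\rangle$, we have $|t|_\star\le1+\sqrt k$. Thus $|\phi(t)|_\star\le Ce^{1+\sqrt k}\le CL^k$. Let $C_1\ge1$ be a constant for which Lemmas~\ref{lem:coarse} and \ref{lem:fine} hold.

\emph{Case 1: $s\ge2\gamma$.}
Here $N^{1/2-\kappa}=N^{-(\gamma+1/2)/k}$. Let $M=\lfloor m^{1/k}L^{-2C_1}\rfloor$. If $M=0$, then $N^{1/k}\lesssim1$, and $V=\{0\}$ suffices. Otherwise $M\approx N^{1/k}$, $M\le e^L$ and $L^{C_1k}m^{-1/2}\le M^{-k/2}$. Hence $\|\phi(t)\|_{(m)}\le CM^{-k/2}\le CM^{-\gamma-1/2}$, and
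\[
\|g_\lambda\|_{(m)}\lesssim\begin{cases}\lambda^{s/2}M^{-k/2}+e^{-L},&1\le\lambda\le M,\\ M^{-1/2}+e^{-L},&M\le\lambda\le e^L,\\ 1,&\lambda\ge e^L.\end{cases}
\]
We insert this in \eqref{eq:mixture}, and use $\int_1^M\lambda^{s/2-\gamma-1}d\lambda\le M^{s/2-\gamma}\log M$. The result is
\[
\|G\|_{(m)}\lesssim M^{-\gamma-1/2}+e^{-L}+e^{-\gamma L}\lesssim N^{1/2-\kappa}.
\]
Lemma~\ref{lem:width} provides $V$.

\emph{Case 2: $s<2\gamma$.}
Now $k$ is bounded, so $L^{C_1k}\lesssim1$. For $M\ge1$, Lemma~\ref{lem:coarse} gives
\begin{equation}\label{eq:high}
\Big\|\int_M^\infty g_\lambda\,\psi(\lambda)\,d\lambda\Big\|_{(m)}\lesssim M^{s/2-\gamma}N^{-1/2}+e^{-L}.
\end{equation}
Let $j$ be the largest integer with $D_j\le m$, so that $j+1\asymp N^{1/q}$. If $j<L$, then $N^{1/q}\lesssim1$. In that case \eqref{eq:high} with $M=1$ gives $\|G\|_{(m)}\lesssim N^{-1/2}\approx N^{1/2-\kappa}$, and Lemma~\ref{lem:width} applies.

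If $j\ge L$, take $M=j/L$. Let $\lambda\le M$, and let $X$ be the difference of two independent Poisson variables of mean $\lambda^2/8$. With $t=(1-\cos\vartheta)/2$, we have $e^{-\lambda^2t/2}=\EE\cos(X\vartheta)$, and $\cos(X\vartheta)$ is a polynomial of degree $|X|$ in $t$. Also
\[
\prob(|X|>j)\le2e^{-j/M}\exp\Big(\frac{\lambda^2}4\big(\cosh(1/M)-1\big)\Big)\le3e^{-L}.
\]
So $g_\lambda(x,\circ)$ is uniformly within $3e^{-L}$ of $\Pi_j$. Truncating the series shows that $\phi(t)$ is within $C/j!\le Ce^{-L}$ of $\Pi_j$. Let $V$ be the sum of $\Pi_j$ and the space that Lemma~\ref{lem:width} gives for the integral in \eqref{eq:high}. Since $M\approx N^{1/q}$, this space has the required properties.
\end{proof}

\subsection{The upper bounds in Theorems~\ref{thm:all} and \ref{thm:density}}
We treat the positive and negative parts of $\tau$ separately, with at most $N/2$ neurons each. A part of mass $a\in(0,1]$ is divided by $a$. This replaces $\Xi$ by $\Xi/a$, and $a\sqrt{\Xi/a}\le\sqrt\Xi$. So we may assume that $\tau$ is a probability measure.

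By Carath\'eodory's theorem, some finitely supported probability measure $\omega_0$ on the support of $\tau$ agrees with $\tau$ on any prescribed finite set of continuous functions. We always include $G(x,\circ)$, $x\in\C$, in this set. As long as $\omega_i$ has $n_i>N/2$ atoms, we obtain $\omega_{i+1}$ from Lemma~\ref{lem:step}, with $K=2|\C|$ and $\dim V\le2m$. This is allowed because $32(2m+2)\le N/2$. Let $\delta_i=(32\log K/n_i)^{1/2}$. The $n_i$ decrease geometrically, so
\begin{equation}\label{eq:delta}
\delta:=\sum_i\delta_i\lesssim N^{-1/2}.
\end{equation}
The last measure defines the network.

For Theorem~\ref{thm:all}, at step $i$ we take the space $V$ given by Proposition~\ref{prop:width} for $\omega_i$. We let $\mathcal F$ consist of the differences between the functions $G(x,\circ)$, $x\in\C$, and their projections onto $V$. The total error on $\C$ is $\lesssim\delta N^{1/2-\kappa}\lesssim N^{-\kappa}$.

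For Theorem~\ref{thm:density}, the case $s\le2\gamma$ now follows from Lemma~\ref{lem:products}(d). Let $s>2\gamma$, and let $j$ be the largest integer with $D_j\le m$. Let $R_x$ be the difference between $G(x,\circ)$ and its $L^2(\mu^*)$ projection onto $\Pi_j$. By parts (a), (b) and (e) of Lemma~\ref{lem:products},
\[
\|R_x\|_{L^2(\tau)}^2\le\Xi\sum_{i>j}\hat G_i^2\lesssim\Xi\,(j+1)^{-2\gamma}U_j/Z_j\approx\Xi NW_N^2.
\]
A harmonic $Y\in\HH_{2i}$ satisfies $\|Y\|_\infty\le(\dim\HH_{2i})^{1/2}\|Y\|_{L^2(\mu^*)}$. Using part (c) as well, we get
\[
\Lambda:=\max_x\|R_x\|_\infty\lesssim\sum_{i=0}^j(i+1)^{-\gamma-1}(U_iZ_i)^{1/2}\lesssim(j+1)^{-\gamma}(U_jZ_j)^{1/2}\approx NW_N.
\]
Here the term with $i=0$ absorbs the bound $G\le1$.

We require $\omega_0$ to agree with $\tau$ also on the functions $R_x^2$, $x\in\C$. At every step we use $V=\Pi_j$ and $\mathcal F=\{R_x,R_x^2:x\in\C\}$. Let $\rho_i=\max_{x\in\C}\|R_x\|_{L^2(\omega_i)}$. Lemma~\ref{lem:step} gives $\rho_{i+1}^2\le\rho_i^2+\delta_i\Lambda\rho_i$, so that $\rho_{i+1}\le\rho_i+\delta_i\Lambda$. By \eqref{eq:delta}, the total error on $\C$ is at most
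\[
\sum_i\delta_i\rho_i\le\delta(\rho_0+\delta\Lambda)\lesssim\sqrt\Xi\,W_N.
\]
This proves the two upper bounds.\qed

\subsection{The lower bounds in Theorems~\ref{thm:all} and \ref{thm:density}}
Let $s<p\le q$, and let $\mu_p$ be the uniform probability measure on a great sphere $\SS^p\subset\SS^q$. In this subsection, $D_j$, $U_j$, $Z_j$, $W_N$, $\Pi_j$, $\HH_{2j}$ and $\hat G_j$ are formed with $p$ in place of $q$. The symbol $\lesssim$ still refers to $q$, and the networks still have centers in $\SS^q$. We will prove that
\begin{equation}\label{eq:lower}
\sigma_N(\tau)\gtrsim W_N\quad\text{for some probability measure }\tau\le2\mu_p.
\end{equation}
With $p=q$, this gives the lower bound in Theorem~\ref{thm:density}. By Lemma~\ref{lem:products}(d), it gives the lower bound in Theorem~\ref{thm:all} if we take $p=q$ for $s\le2\gamma$, and $p=s+1$ for $s\ge2\gamma$.

Consider the operator $\mathcal T\varphi=f_{\varphi\mu_p}$. We regard it as a map from $L^2(\mu_p)$ to the $L^2$ space of the invariant probability measure on the $k$-dimensional subspaces of $\RR^{p+1}$. By Schur's lemma, $\mathcal T^*\mathcal T$ acts as a scalar on each $\HH_{2i}$. Its trace there is $\hat G_i^2$. By Lemma~\ref{lem:products}, the scalar is therefore
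\[
\hat G_i^2/\dim\HH_{2i}\asymp(i+1)^{-2\gamma}U_i/Z_i^3,
\]
and the right side is nonincreasing in $i$.

Let $j$ be the least integer with $D_j\ge C_2q^2N\log N$, where $C_2$ is large. Let $V$ be the space of functions of mean zero in $\Pi_j$, and $n=\dim V=D_j-1$. Then
\begin{equation}\label{eq:inject}
\|f_{\varphi\mu_p}\|_\XX\ge w\|\varphi\|_{L^2(\mu_p)},\quad\varphi\in V,\qquad\text{where}\quad w\asymp(j+1)^{-\gamma}U_j^{1/2}Z_j^{-3/2}.
\end{equation}
By Lemma~\ref{lem:products}, $w\approx W_N$. Also $\log(1/w)\le C\log(qD_j)$, with $C$ independent of $C_2$.

Let $\varphi$ be a standard Gaussian vector in $V$, divided by $\sqrt n$. By rotation invariance, each value $\varphi(y)$ is standard normal. By Bernstein's inequality, $\|\varphi\|_\infty$ is at most twice the maximum of $|\varphi|$ over a geodesic $1/(4j)$-net. Such a net can be chosen with at most $(Cj)^{p+1}$ points. So with probability at least $1/2$,
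\[
\|\varphi\|_\infty\le K:=C\sqrt{q\log(2j)}.
\]
In this event, $\tau_\varphi=(1+\varphi/K)\mu_p$ is a probability measure bounded by $2\mu_p$.

Let $\epsilon=w/(40K)$. By \eqref{eq:holder}, the set of networks with $N$ neurons and $\sum|a_i|\le1$ has an $\epsilon$-net in $\|\cdot\|_\XX$ with at most $\exp(CqN\log(qD_j))$ elements. Fix one such element $f$. By \eqref{eq:inject}, the set of $\varphi\in V$ with $\|f_{\tau_\varphi}-f\|_\XX\le2\epsilon$ has diameter at most $1/10$. The density of $\varphi$ is at most $(n/2\pi)^{n/2}$, and the unit ball of $V$ has volume at most $(2\pi e/n)^{n/2}$. So this set has probability at most $(\sqrt e/10)^n\le e^{-n}$.

If $C_2$ is large enough, then $\exp(CqN\log(qD_j)-n)<1/2$. Hence some $\varphi$ with $\|\varphi\|_\infty\le K$ avoids all these sets. It satisfies $\sigma_N(\tau_\varphi)\ge\epsilon\gtrsim W_N$, which is \eqref{eq:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{sub:price}
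Let $\eta=1-2s/q$, so that $\kappa_0=\frac34+\frac\gamma q+\frac\eta4$. For $u\ge1$, put
\[
\theta(u)=\frac{\log(q-s+u)-\log(s+u)}{\log(1+q/u)}=\frac{\artanh(\eta v)}{\artanh v},\qquad v=\frac q{q+2u}.
\]
The power series of $\artanh$ shows that $\theta(u)$ is the average of the numbers $\eta^{2l+1}$, $l\ge0$, with weights proportional to $v^{2l+1}/(2l+1)$. As $u$ increases, $v$ decreases, and the weights shift towards smaller $l$. So $\theta(u)$ has the sign of $\eta$, and $|\theta(u)|$ is nondecreasing with limit $|\eta|\le1$.

Let $\bar\theta_J$ be the average of $\theta(1),\theta(3),\dots,\theta(2J-1)$ with the weights $\log(1+q/u)$, and let $\bar\theta_0=\theta(1)$. Then $U_J=Z_J^{-\bar\theta_J}$. Since $Z_J^2\asymp N$,
\begin{equation}\label{eq:Wtheta}
W_N\asymp N^{-3/4-\gamma/q-\bar\theta_J/4}.
\end{equation}
The sum of the weights diverges, so $\bar\theta_J\to\eta$ as $J\to\infty$. With Theorem~\ref{thm:density}, this proves (a). We have $\bar\theta_J\ge\eta$ if $\eta\le0$, and $\bar\theta_J\ge\theta(1)$ if $\eta\ge0$. This proves (b).

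If $s\ge q/2$, then (c) follows from (a). Let $s<q/2$, fix $J\ge1$, and take $N=D_J$. Then
\[
(q+1)^{2J}/(2J)!\le N\le(q+1)^{2J}.
\]
The first factor of $U_J$ is the smallest, so $U_J\ge(q+1)^{-J\theta(1)}$. It follows that $W_N\ge((2J)!)^{-1/4}N^{-\kappa^*}$. By Theorem~\ref{thm:density},
\[
\E_N(\Xi)\,N^{\kappa^*+\epsilon}(q\log N)^{-A}\ge c\,q^{2J\epsilon}\big(q\log(q+1)\big)^{-A-C},
\]
where $c>0$ does not depend on $q$ or $s$. Choose $J$ with $2J\epsilon>A+C$. The right side then exceeds $1$ for all large $q$.\qed

\section{Proofs of the Theorems in Section~\ref{sec:examples}}\label{sec:exproofs}

\subsection{Proof of Theorem~\ref{thm:exp}}
Here $J=q$ and $3^q\le N\le8^q$. In the notation of Section~\ref{sub:price}, $v\ge1/5$ for all $u\le2J-1$. Hence $\bar\theta_J\le\artanh(\eta/5)/\artanh(1/5)$. Since $\eta\to1-2\sigma\in(0,1)$, this is at most $\eta-c$ for large $q$, with $c>0$ depending only on $\sigma$. By \eqref{eq:Wtheta} and Theorem~\ref{thm:density}, $\E_N(2)\,N^{\kappa_0}\ge3^{cq/4}/(Cq^C)$.\qed

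\subsection{Proof of Theorem~\ref{thm:coreset}}
Discard the zero vectors. Apply Theorem~\ref{thm:all}, with $q=d-1$ and $s=k-1$, to the probability measure proportional to $\sum_i|w_i|^\gamma\delta_{w_i/|w_i|}$. The centers lie in the support and the coefficients are nonnegative. By homogeneity, the network therefore yields weights $b_i\ge0$, of which at most $N$ are nonzero.

The error is at most $C(d\log N)^CN^{-\kappa}\sum_i|w_i|^\gamma$, where $\kappa=(k+2\gamma+1)/(2k)\ge1/2$. This is at most $\epsilon\sum_i|w_i|^\gamma$ for $N=\lfloor(d\log(2/\epsilon))^{C_3}\epsilon^{-1/\kappa}\rfloor$, if $C_3$ is large enough.\qed

\subsection{Proof of Theorem~\ref{thm:laplace}}
The proof of the upper bound in Theorem~\ref{thm:all} uses only the boundedness of the kernel, \eqref{eq:holder} and \eqref{eq:mixture}. The first two are clear. For the third, we use
\[
e^{-\sqrt t}=\sqrt{2/\pi}\int_0^\infty e^{-\lambda^2t/2}\,e^{-1/(2\lambda^2)}\,\lambda^{-2}\,d\lambda.
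\]
The integral over $(0,1)$ is a power series in $t$ whose $i$-th coefficient is at most $1/i!$ in absolute value. The integral over $(1,\infty)$ has the required form with $\gamma=1$.\qed

\begin{thebibliography}{99}

\bibitem{AS} P.~Afshani and C.~Schwiegelshohn. Optimal coresets for low-dimensional geometric median. In \emph{Proc. International Conference on Machine Learning}, 2024.

\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162:73--141, 1989.

\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25:569--590, 2001.

\bibitem{LLW} Y.~Li, H.~Lin, and D.~P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2023.

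\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44:1573--1582, 2015.

\bibitem{Mak} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 85:98--109, 1996.

\bibitem{Ma} J.~Matou\v sek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.}, 177:55--73, 1996.

\bibitem{MNT} J.~Matou\v sek, A.~Nikolov, and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020(3):751--780, 2020.

\bibitem{Mh} H.~N. Mhaskar. Dimension independent bounds for general shallow networks. \emph{Neural Networks}, 123:142--152, 2020.

\bibitem{MM} H.~N. Mhaskar and T.~Mao. Tractability of approximation by general shallow networks. arXiv:2308.03230, 2023.

\bibitem{PT} J.~M. Phillips and W.~M. Tai. Near-optimal coresets of kernel density estimates. \emph{Discrete Comput. Geom.}, 63:867--887, 2020.

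\bibitem{RR} V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

\bibitem{SV} S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9:125--210, 2014.

\bibitem{Si} J.~W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.

\bibitem{SW} C.~Sohler and D.~P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. In \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 2018.

\bibitem{WY} D.~P. Woodruff and T.~Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262, 2024.

\end{thebibliography}
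\end{document}
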